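\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\G}{\mathcal G}
\newcommand{\ntr}[1]{\|#1\|_{\rm tr}}
\newcommand{\nhs}[1]{\|#1\|_{\rm HS}}

\title{\bf Guaranteed Super-quadratic Performance for Quantum Systems with Nonlinear Uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies robust performance for linear quantum systems whose Hamiltonian is perturbed by a sector bounded function of two independent linear variables $z,z^*$, with a bounded second derivative in $z$. Petersen gave a guaranteed bound for costs which have a quadratic upper bound. We show that the underlying small gain LMI guarantees every cost of quartic growth, and every cost of sextic growth if $z$ is directly damped, provided the corresponding initial moment is finite. If the derivatives of orders $2,\dots,r$ are bounded, the exponents become $2r$ and $2r+2$. Under a mild condition on the uncertainty set, $2r+2$ is optimal for every directly damped system, and it can fail without direct damping. For costs strictly below the guaranteed exponent, we also obtain LMI bounds which converge to the exact worst case cost. The results are applied to a Josephson junction in a cavity.
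\end{abstract}

\section{Introduction}

Robustness questions for open quantum systems are commonly posed in the $(S,L,H)$ framework \cite{GJ}, with a Hamiltonian made up of a known quadratic part and an unknown perturbation. A small gain condition for mean square stability under sector bounded perturbations was found in \cite{PUJ}. Popov conditions, guaranteed quadratic costs and perturbations in Weyl form were then treated in \cite{JPU,XPD,SVP}.

The paper \cite{P} by Petersen, which is our starting point, bounds the long run average of a non-quadratic cost $W$ by means of an LMI. It requires $W\le\gamma_0^{-2}zz^*+\delta_0$, so it says nothing about fourth moments such as the variance of the photon number. Higher moments have been bounded under other hypotheses. The risk-sensitive analysis of \cite{VP} gives moments of all orders for certain Lur'e perturbations, and involves the nonlinearity at complex combinations of the system variables. The paper \cite{A} gives polynomially weighted $L^2$ estimates of the Wigner function for small perturbations of a harmonic potential with sufficiently many bounded derivatives. For polynomial generators, moments are propagated in \cite{GMR} from a drift inequality at each order. To our knowledge, it has not been determined which costs are controlled by the assumptions of \cite{P}.

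In this paper, we answer that question when $z$ and $z^*$ are linearly independent and $z$ is directly damped, meaning that no quadrature of $z$ commutes with all of the coupling operators. The LMI then controls costs of sixth degree, for initial states with a finite sixth moment. Under a mild condition on the uncertainty set, even an additional logarithmic factor makes the worst case cost infinite. Without direct damping, fourth degree costs are still controlled, while sixth degree costs need not be. Each further bounded derivative of the perturbation raises these exponents by two. The main step is the endpoint estimate. There the dissipation inequality contains a derivative of the perturbation which is not assumed bounded, and we control it using the decoherence in the master equation.

The moment bound also allows us to remove the conservatism of \cite{P}. For costs strictly below the guaranteed exponent, it yields LMI bounds converging to the worst case cost over the whole uncertainty set. This step uses the method of \cite{Las,Put}. Semidefinite bounds for the stationary state of a known bosonic system appear in \cite{RT}, and moment bounds are used to control truncations of classical master equations in \cite{KTSB}. For the Josephson junction example of \cite{P}, we find the critical exponent and lower the reported bound from $6.0965$ to $2.016$.

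Two matters are left for future work. We do not determine the exact exponent for systems without direct damping. Also, we do not evaluate the constant in the moment bound, which is an input to the convergent LMIs, and we claim no rate for their convergence.

\section{Quantum Systems with Nonlinear Uncertainties}

We consider $n$ modes on $L^2(\mathbb R^n)$ with annihilation operators $a_j=(x_j+\imath x_{n+j})/\sqrt2$, where
\[
[x_j,x_k]=\imath\Theta_{jk},\qquad \Theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
\]
Unbounded operators are regarded as continuous maps from the Schwartz space $\mathcal S$ to its dual. Inequalities between them refer to quadratic forms on $\mathcal S$, and $X^*X$ is the form $\|X\psi\|^2$. A \emph{linear form} is an operator $v^Tx$ with $v\in\mathbb C^{2n}$. The scattering matrix is the identity, and
\[
H=\tfrac12x^TMx+f,\qquad L=Nx,\qquad z=E^Tx .
\]
Here $M$ is real symmetric, $N\in\mathbb C^{m\times2n}$ and $E\in\mathbb C^{2n}$. \emph{Throughout, $z$ and $z^*$ are assumed linearly independent.} We put
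\[
F=\Theta(M+\im N^\dagger N),\quad \Gamma=\Theta\re(N^\dagger N)\Theta^T,\quad Z=[\re E\ \ \im E],\quad b=\Theta E .
\]
We call $z$ \emph{directly damped} if $Z^T\Gamma Z>0$. Since $\xi^T\Gamma\xi=\sum_k|[\xi^Tx,L_k]|^2$ for real $\xi$, this says that no nonzero self-adjoint combination of $z,z^*$ commutes with every $L_k$.

The perturbation $f$ is symmetric and is a function of $z,z^*$, in the sense that it commutes with each linear form which commutes with both. Fix a linear form $u$ with $[u,z]=1$ and $[u,z^*]=0$. If $z$ is directly damped, then $v\mapsto([v,z],[v,z^*])$ maps the span of the $L_k,L_k^*$ onto $\mathbb C^2$, and we choose $u$ in this span. Define
\[
\partial X=[u,X],\qquad\bar\partial X=[X,u^*].
\]
On the power series used in \cite{P}, these are the formal derivatives in $z$ and $z^*$. We call $\partial^j\bar\partial^kf$ a derivative of order $j+k$; its adjoint is $\partial^k\bar\partial^jf$. For any linear form $v$, the form $v-[v,z]u+[v,z^*]u^*$ commutes with $z$ and $z^*$. Hence, if $X$ is $f$ or one of its derivatives,
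\begin{equation}\label{chain}
[v,X]=[v,z]\,\partial X+[v,z^*]\,\bar\partial X .
\end{equation}
Write $g=\partial f$. Given an integer $r\ge2$ and constants $\gamma>0$ and $\delta,\nu\ge0$, let $\mathcal W_r$ be the set of perturbations satisfying
\begin{equation}\label{class}
g^*g\le\gamma^{-2}zz^*+\delta,\qquad\|\partial^jf\|\le\nu\quad(2\le j\le r).
\end{equation}
The case $r=2$ is that of \cite{PUJ,P}. No bound on mixed derivatives is assumed. Additive constants in $f$ do not affect the dynamics, so in all estimates we take $\langle\Omega,f\Omega\rangle=0$, where $\Omega$ is the vacuum.

Growth is measured by
\[
\Lambda=(1+a^\dagger a)^{1/2},\qquad\|\psi\|_s=\|\Lambda^s\psi\|,\qquad m_s(\rho)=\tr(\Lambda^s\rho\Lambda^s).
\]
Thus $m_s$ is a moment of order $2s$ in $x$. With $A=-\imath H-\frac12L^\dagger L$, the state obeys
\begin{equation}\label{master}
\dot\rho_t=\G_*(\rho_t),\qquad\G_*(\rho)=A\rho+\rho A^*+\sum_kL_k\rho L_k^* .
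\end{equation}
A \emph{solution} is a trace norm continuous family of states, with $m_2(\rho_t)$ locally bounded, which satisfies the integral form of (\ref{master}). The right hand side is then trace class by Lemma \ref{L1} below. The cost is
\[
\mathcal C=\limsup_{T\to\infty}\frac1T\int_0^T\tr(\rho_tW)\,dt ,
\]
and we say that $W$ has \emph{growth $2s$} if $-w\Lambda^{2s}\le W\le w\Lambda^{2s}$ for a constant $w$.

The results are stated in terms of the following small gain LMI in a real symmetric matrix $P$, which does not involve the cost:
\begin{equation}\label{LMI}
\begin{bmatrix}F^TP+PF+\gamma^{-2}ZZ^T&2P\Theta Z\\2Z^T\Theta^TP&-I\end{bmatrix}<0,\qquad P>0 .
\end{equation}

\begin{theorem}\label{T1}
Suppose that (\ref{LMI}) is feasible. Let $p$ be an integer such that either $2\le p\le r$, or $p=r+1$ and $z$ is directly damped. Then there are constants $K,c>0$ such that, for every $f\in\mathcal W_r$ and every initial state with $m_p(\rho_0)<\infty$, equation (\ref{master}) has a unique solution, and
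\begin{equation}\label{main}
m_p(\rho_t)\le K\big(1+e^{-ct}m_p(\rho_0)\big),\qquad t\ge0 .
\end{equation}
In particular, $\mathcal C\le wK$ for every $W$ of growth $2p$.
\end{theorem}

To show optimality, let $q=z+z^*$ and
\[
f_R=-\eta R^{-r}\cos(Rq),\qquad R\ge1 .
\]
Assume that $\nu>0$, and that $\delta>0$ or $[z,z^*]\ge0$. Then all the $f_R$ lie in $\mathcal W_r$ when $\eta>0$ is small. Indeed, $\|\partial^jf_R\|\le\eta$ for $j\le r$, and $g^*g\le\eta^2\min(1,q^2)$, while $q^2\le4zz^*$ if $[z,z^*]\ge0$.

\begin{theorem}\label{T2}
Suppose that (\ref{LMI}) is feasible and that $\eta>0$ is such that all $f_R$ lie in $\mathcal W_r$. Let $W=\Phi(\tilde q)$, where $\Phi\ge0$ is continuous and $\tilde q$ is a self-adjoint linear form with $[q,\tilde q]\ne0$. In each of the following cases, the cost under $f_R$ tends to infinity as $R\to\infty$, uniformly over initial states with $m_2(\rho_0)<\infty$.
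\begin{enumerate}
\item[(a)] The variable $z$ is directly damped, and $\Phi(s)/|s|^{2r+2}\to\infty$ as $|s|\to\infty$.
\item[(b)] We have $n=2$, $z=a_1$, $L=a_2$, the nominal Hamiltonian is $\imath(a_1^*a_2-a_2^*a_1)$, and $\Phi(s)/|s|^{2r+1}\to\infty$. For this system, (\ref{LMI}) is feasible for all large $\gamma$.
\end{enumerate}
\end{theorem}

If $[z,z^*]\ne0$, one can take $\tilde q=\imath(z^*-z)$, so that $W$ is a function of $z,z^*$ alone.

To include the joint bound on $W$ and $f$ used in \cite{P}, let $\mathcal U$ be the set of $f\in\mathcal W_r$ which satisfy finitely many further conditions $g^*g\le Y_i$, with given operators $Y_i\ge0$. Let $\mathcal C^*$ be the supremum of $\mathcal C$ over $f\in\mathcal U$ and initial states with $m_p(\rho_0)<\infty$.

\begin{theorem}\label{T3}
Under the hypotheses of Theorem \ref{T1}, let $W$ have growth $2s$ with $0\le s<p$.
\begin{enumerate}
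\item[(a)] The supremum $\mathcal C^*$ is attained. The values $\beta_k$ of the finite LMI problems (\ref{sos}) below, which use the constant $K$, decrease to $\mathcal C^*$.
\item[(b)] Suppose that $W+\tau^{-2}g^*g\le\kappa zz^*+\zeta$ on $\mathcal U$, for constants $\tau,\kappa>0$ and $\zeta$. If a real symmetric $P_1$ and a real antisymmetric $S_1$ satisfy
\begin{equation}\label{slack}
F^TP_1+P_1F+4\tau^2P_1bb^\dagger P_1+\kappa EE^\dagger\le\imath S_1,
\end{equation}
then $\mathcal C^*\le\tr(P_1\Gamma)+\frac12\tr(S_1\Theta)+\zeta+2\nu|b^TP_1b|$.
\end{enumerate}
\end{theorem}

Part (b) is a small modification of Petersen's argument, and it serves to compare the results. Its first hypothesis is inequality (37) of \cite{P}, with $\tau=\tau_1$. (The printed formula for $\kappa$ omits a factor $\gamma_2^{-2}$ which is present in that inequality.) In quadrature variables, the LMI of \cite{P} is the strict form of (\ref{slack}) with $S_1=0$ and $P_1>0$. The bound of \cite{P} is then the one in (b), with $\nu=\sqrt{\delta_3}$ and with the constant $\mu$ of that paper read as $[z,[z,x^TP_1x]]=-2b^TP_1b$.

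Now suppose that $W\ge-w_0$ for some $w_0\ge0$. The uncertainty set of \cite{P} then lies in $\mathcal W_2$, with $\gamma^{-2}=\tau^2\kappa$ and $\delta=\tau^2(\zeta+w_0)$. The real part of its LMI gives (\ref{LMI}) with $P=\tau^2P_1$. So, for costs bounded below, the hypotheses of \cite{P} suffice for Theorems \ref{T1} and \ref{T3} with $p=2$, and with $p=3$ under direct damping.

\medskip
The proofs rest on four lemmas. Positive constants $C,c$ may change from line to line, and are independent of $f$, the state and time unless stated otherwise. Let $\Pi_d$ be the projection onto $\Lambda^2\le d$. For $\rho\ge0$ and $s<p$, the Cauchy--Schwarz inequality for the Hilbert--Schmidt norm gives
\begin{equation}\label{CS}
\ntr{\Lambda^j\rho\Lambda^k}\le\sqrt{m_j(\rho)m_k(\rho)},\qquad
\ntr{\Lambda^s(\rho-\Pi_d\rho\Pi_d)\Lambda^s}\le2d^{(s-p)/2}m_p(\rho).
\end{equation}
Hence a set of states with bounded $m_p$ is precompact for the norm $\ntr{\Lambda^s\cdot\Lambda^s}$. Also, $m_p$ is lower semicontinuous.

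We call $f$ \emph{smooth} if each derivative $X$ of positive order satisfies $\|X\psi\|\le C_X\|\psi\|_1$, where $C_X$ may depend on $f$. Commuting polynomials through $X$ by (\ref{chain}) then shows that $X$ maps $\mathcal S$ continuously into itself. By the next lemma, the same is true of $f$.

\begin{lemma}\label{L1}
Let $f\in\mathcal W_r$, and let $X$ be a derivative of $f$ of order between $1$ and $r$. Then
\begin{equation}\label{rel}
\|X\psi\|\le C\|\psi\|_1,\qquad\|f\psi\|\le C\|\psi\|_2 .
\end{equation}
Moreover, there are smooth $f_\epsilon$, satisfying (\ref{class}) with $\delta+1$ in place of $\delta$, such that $f_\epsilon\psi\to f\psi$ for $\psi\in\mathcal S$.
\end{lemma}

\begin{proof}
For $\omega\in\mathbb C$, let $U_\omega=\exp(\bar\omega u^*-\omega u)$ and $X(\omega)=U_\omega^*XU_\omega$. Then $z(\omega)=z+\omega$, and $\partial,\bar\partial$ act on $X(\omega)$ as $\partial_\omega,\partial_{\bar\omega}$. For $\epsilon\le\min(1,\gamma)$, let $f_\epsilon$ be the average of $f(\omega)$ against a smooth radial probability density supported in $|\omega|\le\epsilon$. Averaging
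\begin{equation}\label{shift}
\|g(\omega)\psi\|^2\le\gamma^{-2}\|(z^*+\bar\omega)\psi\|^2+\delta\|\psi\|^2
\end{equation}
and the bounds on $\partial^jf$ shows that $f_\epsilon$ satisfies (\ref{class}) with $\delta+1$. Further derivatives can be moved onto the density, so $\partial f_\epsilon$ and its derivatives map $\mathcal S$ continuously into itself. Since $f_\epsilon\to f$ weakly, it suffices to prove (\ref{rel}) for $f_\epsilon$, uniformly in $\epsilon$. We drop the subscript.

\emph{Orders $2,\dots,r$.} The derivatives $\bar\partial^jf=(\partial^jf)^*$ are bounded. Any other is a derivative $X$ of $g$ of order $k$, with $1\le k\le r-1$. Let $\psi$ lie in the subspace $\Lambda\le R$, where $R\ge1$. Put $\Psi(\omega)=\vartheta(\omega/R)g(\omega)\psi$, where $\vartheta$ is a smooth compactly supported function equal to $1$ on the unit disc $\mathbb D$. By (\ref{class}), (\ref{shift}) and the Leibniz rule, $\|\partial_\omega^k\Psi\|\le C\|\psi\|$. Its support has area at most $CR^2$.

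We use the Calder\'on--Zygmund inequality $\|\partial_{\bar\omega}\Psi\|_{L^8}\le C\|\partial_\omega\Psi\|_{L^8}$, which holds for all smooth compactly supported Hilbert space valued functions on $\mathbb C$ \cite[Chs.~II, III]{St}. Applied repeatedly, it shows that $\Xi(\omega)=XU_\omega\psi$ satisfies
\[
\|\Xi\|_{L^8(\mathbb D)}\le CR^{1/4}\|\psi\| .
\]
Each first derivative of $\Xi$ has the form $XU_\omega v\psi+O(|\omega|)\Xi(\omega)$, with a fixed linear form $v$. The vector $v\psi$ lies in $\Lambda\le2R$ and has norm at most $CR\|\psi\|$. So the same estimate gives $\|\nabla\Xi\|_{L^8(\mathbb D)}\le CR^{5/4}\|\psi\|$. The embedding $W^{1,8}\subset L^\infty$, scaled to the disc of radius $1/R$, now yields
\[
\|X\psi\|\le CR^{1/4}\big(\|\Xi\|_{L^8(\mathbb D)}+R^{-1}\|\nabla\Xi\|_{L^8(\mathbb D)}\big)\le CR^{1/2}\|\psi\| .
\]
For general $\psi$, let $\psi_j$ be its component in $2^{j-1}<\Lambda\le2^j$. Then $\|X\psi\|\le C\sum_{j\ge0}2^{j/2}\|\psi_j\|\le C\|\psi\|_1$.

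\emph{Order $1$.} Only $g^*$ needs attention. Since $\Lambda^2-\frac12x^Tx$ is a scalar, any $\phi=\Lambda^2\Lambda^{-2}\phi\in\mathcal S$ can be written as $\phi_0+\sum_jx_j\phi_j$ with all $\|\phi_j\|_1\le C\|\phi\|$. Now $gx_j=x_jg+[g,x_j]$, and $[g,x_j]$ is a combination of second derivatives. Hence $|\langle\psi,g\phi\rangle|\le C\|\psi\|_1\|\phi\|$, as required.

\emph{Order $0$.} Take a second copy $x'$ of the system, and let $Q=x^T\Theta x'$. The group $e^{\imath tQ}$ preserves the total photon number, and at $t=\pi/2$ it conjugates $f\otimes I$ into $I\otimes f$. The first order bounds give $\|[Q,f\otimes I]\Psi\|\le C\|\Psi\|_2$ on the doubled system. Integrating in $t$, we obtain $\|(f\otimes I-I\otimes f)\Psi\|\le C\|\Psi\|_2$. Take $\Psi=\psi\otimes\Omega$ and project the second factor onto $\Omega$. This gives $\|(f-\langle\Omega,f\Omega\rangle)\psi\|\le C\|\psi\|_2$.

Thus (\ref{rel}) holds. The first order bounds for the original $f$ also show that $f_\epsilon$ is smooth and that $\|(f_\epsilon-f)\psi\|\le C\epsilon\|\psi\|_1$.
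\end{proof}

The Heisenberg generator is $\G(X)=\imath[H,X]+\frac12\sum_k(L_k^*[X,L_k]+[L_k^*,X]L_k)$. Direct calculation and (\ref{chain}) give
\begin{equation}\label{ito}
\G(x)=Fx+bg+\bar bg^*,\qquad\G(XY)=\G(X)Y+X\G(Y)+\sum_k[L_k^*,X][Y,L_k].
\end{equation}

\begin{lemma}[Compare \cite{PUJ,P}]\label{L2}
Let $f\in\mathcal W_r$, $\tau>0$ and $V=x^TPx$, with $P$ real symmetric. Then
\[
\G(V)\le x^T(F^TP+PF+4\tau^2Pbb^\dagger P)x+\tau^{-2}g^*g+\tr(P\Gamma)+2\nu|b^TPb| .
\]
If $P$ solves (\ref{LMI}), then $\G(V)\le-c\Lambda^2+C$.
\end{lemma}

\begin{proof}
With $\ell=b^TPx$, equation (\ref{ito}) gives
\[
\G(V)=x^T(F^TP+PF)x+\tr(P\Gamma)+(2\ell g-[\ell,g])+(2\ell g-[\ell,g])^* .
\]
By (\ref{chain}), $[\ell,g]=\imath(b^TPb)\partial^2f+\imath(b^TP\bar b)\partial\bar\partial f$. The last term cancels against its adjoint, because $b^TP\bar b$ is real. The first claim now follows from $2\ell g+2g^*\ell^*\le4\tau^2\ell\ell^*+\tau^{-2}g^*g$.

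For the second claim, take $\tau=1$ and use (\ref{class}). If $J$ is a Hermitian matrix, then $x^TJx-x^T(\re J)x$ is a scalar. Also $\re(EE^\dagger)=ZZ^T$. So the quadratic part is given by the Schur complement in (\ref{LMI}), which is negative definite.
\end{proof}

Fix a solution $P$ of (\ref{LMI}), and let $y=P^{1/2}x$. For $\alpha\in\{1,\dots,2n\}^p$, put
\[
B_\alpha=y_{\alpha_1}\cdots y_{\alpha_p},\qquad V_p=\sum_\alpha B_\alpha^*B_\alpha .
\]
Since $\sum_jy_j^2\ge c$, a multiple of $V_p$ dominates each of the corresponding sums of lower degree. Hence $c\Lambda^{2p}\le V_p\le C\Lambda^{2p}$.

\begin{lemma}\label{L3}
Let $f\in\mathcal W_r$ be smooth and $2\le p\le r+1$. Then
\[
\G(V_p)\le-c\Lambda^{2p}+C+\sum_\alpha(B_\alpha^*D_\alpha+D_\alpha^*B_\alpha),\qquad
\|([A,B_\alpha]+D_\alpha)\psi\|\le C\|\psi\|_p .
\]
Here $D_\alpha=0$ if $p\le r$. If $p=r+1$, then $D_\alpha$ is a linear combination of derivatives of order $r+1$, with scalar coefficients independent of $f$.
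\end{lemma}

\begin{proof}
Let $\alpha\setminus j$ denote $\alpha$ with its $j$th entry deleted. Expand $\G(B_\alpha)$ by (\ref{ito}), and move all derivatives of $f$ to the left by (\ref{chain}). Each commutator removes a linear factor and raises the order of a derivative by one. Therefore
\[
\G(B_\alpha)=\sum_{j=1}^p\G(y_{\alpha_j})B_{\alpha\setminus j}+G_\alpha+D_\alpha ,
\]
with $D_\alpha$ as in the statement. The operator $G_\alpha$ consists of a polynomial of degree at most $p-2$, and of terms $XB$ in which $X$ is a derivative of order $k$, $2\le k\le\min(p,r)$, and $B$ is a polynomial of degree at most $p-k$. Lemma \ref{L1} gives $\|G_\alpha\psi\|\le C\|\psi\|_{p-1}$ and $\|\G(y_i)\psi\|\le C\|\psi\|_1$. The second claim follows, since $[A,B_\alpha]+\G(B_\alpha)$ is a polynomial of degree at most $p$ which does not depend on $f$.

Next,
\[
\langle\psi,\G(V_p)\psi\rangle=2\re\sum_\alpha\langle B_\alpha\psi,\G(B_\alpha)\psi\rangle+\sum_{\alpha,k}\|[B_\alpha,L_k]\psi\|^2 .
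\]
In the term containing $\G(y_{\alpha_j})$, replace $B_\alpha$ by $y_{\alpha_j}B_{\alpha\setminus j}$. The difference has degree at most $p-2$. Apart from the $D_\alpha$ terms and an error at most $C\|\psi\|_p\|\psi\|_{p-1}$, we are left with
\[
p\sum_{\alpha'}\big\langle B_{\alpha'}\psi,(\G(V)-\tr(P\Gamma))B_{\alpha'}\psi\big\rangle\le-c\|\psi\|_p^2+C\|\psi\|_{p-1}^2 .
\]
Here $\alpha'$ has length $p-1$, and we have used Lemma \ref{L2}. The lower order terms are absorbed by $\|\psi\|_{p-1}\le\varepsilon\|\psi\|_p+C_\varepsilon\|\psi\|$.
\end{proof}

Lemma \ref{L1} does not apply to $D_\alpha$. We estimate this term along solutions instead.

\begin{lemma}\label{L4}
Let $z$ be directly damped, $p=r+1$, and $f\in\mathcal W_r$ smooth. Let $\rho_t$ be a solution with all moments locally bounded, and put $\sigma=\int_0^T\rho_t\,dt$. Then, for every $\varepsilon>0$,
\[
|\tr(\sigma D_\alpha^*B_\alpha)|\le\varepsilon\big(m_p(\sigma)+m_p(\rho_T)+m_p(\rho_0)\big)+C_\varepsilon T .
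\]
\end{lemma}

\begin{proof}
Write $B=B_\alpha$, $D=D_\alpha$ and $|\phi|_L^2=\|\phi\|^2+\sum_k\|L_k\phi\|^2$. The commutators $[L_k,L_k^*]$ are scalars, so our choice of $u$ gives
\[
\|L_k^*\phi\|+\|u\phi\|+\|u^*\phi\|\le C|\phi|_L .
\]
Both $D$ and $D^*$ are combinations of commutators $vX-Xv$, with $v\in\{u,u^*\}$ and $X$ a derivative of order $r$. Thus Lemma \ref{L1} gives $|\langle\phi,D\psi\rangle|\le C|\phi|_L\|\psi\|_2$.

Suppose that vectors in $\mathcal S$ satisfy $A\psi=\phi_0+\sum_{k\ge1}L_k\phi_k$. Then
\begin{gather*}
\sum_k\|L_kB\psi\|^2=-2\re\langle B\psi,AB\psi\rangle,\\
AB\psi=B\phi_0+\sum_{k\ge1}\big(L_kB\phi_k+[B,L_k]\phi_k\big)+([A,B]+D)\psi-D\psi .
\end{gather*}
In the term $L_kB\phi_k$, move $L_k$ to the other side of the inner product. By Lemma \ref{L3},
\[
|B\psi|_L^2\le C\|\psi\|_p\big(\|\phi_0\|_p+\|\psi\|_p\big)+C|B\psi|_L\Big(\|\psi\|_p+\sum_{k\ge1}\|\phi_k\|_p\Big).
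\]
Hence, for $v\in\{u,u^*\}$,
\begin{equation}\label{ell}
\|vB\psi\|\le\varepsilon\|\phi_0\|_p+C_\varepsilon\|\psi\|_p+C\sum_{k\ge1}\|\phi_k\|_p .
\end{equation}
The master equation gives $\G_*(\sigma)=\rho_T-\rho_0$. So for each $\xi\in\mathcal S$ we may apply (\ref{ell}) to
\[
\psi=\sigma\Lambda\xi,\qquad\phi_0=(\rho_T-\rho_0-\sigma A^*)\Lambda\xi,\qquad\phi_k=-\sigma L_k^*\Lambda\xi .
\]
If bounded operators satisfy $\|J\xi\|\le\sum_{i=1}^l\|J_i\xi\|$ for all $\xi$, then Douglas' factorization lemma \cite{Dou} gives $J=\sqrt l\sum_iO_iJ_i$ with contractions $O_i$. In particular, $\ntr J\le\sqrt l\sum_i\ntr{J_i}$. Therefore
\[
\ntr{vB\sigma\Lambda}\le C\varepsilon\ntr{\Lambda^p(\rho_T-\rho_0-\sigma A^*)\Lambda}+C_\varepsilon\ntr{\Lambda^p\sigma\Lambda}+C\sum_k\ntr{\Lambda^p\sigma L_k^*\Lambda}.
\]
Lemma \ref{L1} and $x_jf=fx_j+[x_j,f]$ give $\|\Lambda A\psi\|\le C\|\psi\|_3$. Since $p\ge3$, it follows from (\ref{CS}) that
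\begin{equation}\label{off}
\ntr{vB\sigma\Lambda}\le C\varepsilon\big(m_p(\rho_T)+m_p(\rho_0)+m_p(\sigma)\big)+C_\varepsilon\sqrt{m_p(\sigma)m_2(\sigma)} .
\end{equation}

Now let $X$ be a derivative of order $r$. Applying Lemma \ref{L1} to $X^*$, we find that $\Lambda^{-1}X$ is bounded and that
\begin{align*}
|\tr(\sigma XvB)|&\le C\ntr{vB\sigma\Lambda},\\
|\tr(\sigma vXB)|&\le\nhs{X^*v^*\sigma^{1/2}}\nhs{B\sigma^{1/2}}\le C\sqrt{m_2(\sigma)m_p(\sigma)} .
\end{align*}
Finally, $m_2(\sigma)\le m_p(\sigma)^{2/p}T^{1-2/p}$ with $p>2$. The lemma follows from (\ref{off}) and Young's inequality, after renaming $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
First let $f$ be smooth and let $\rho_0$ be supported on finitely many number states. We construct a solution with all moments locally bounded. In this paragraph only, constants may depend on $f$ and on the order $j$ of the moment. Replace $H,L_k$ by $\Pi_dH\Pi_d,\Pi_dL_k\Pi_d$. On the range of $\Pi_d$, the resulting generator applied to $\Lambda^{2j}$ has the quadratic form
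\[
\langle\psi,\imath[H,\Lambda^{2j}]\psi\rangle+\sum_k\re\langle\Pi_dL_k\psi,[\Lambda^{2j},L_k]\psi\rangle .
\]
The operator $\Lambda^{2j}$ is a combination of products $B^*B'$ of monomials of degree at most $j$, and smoothness gives $\|[H,B]\psi\|\le C\|\psi\|_j$. So the first term is at most $C\|\psi\|_j^2$. The same holds for the second, since $[\Lambda^{2j},L_k]$ has degree at most $2j-1$ and $\Pi_d$ commutes with $\Lambda$. Thus the truncated solutions satisfy $m_j\le e^{Ct}m_j(\rho_0)$, uniformly in $d$. The bound for $j=2$ makes them locally equi-Lipschitz in trace norm. By (\ref{CS}) and the Arzel\`a--Ascoli theorem, a subsequence converges. Passing to the limit in matrix elements of (\ref{master}) gives the required solution.

For this solution, $\tr(V_p\rho_T)-\tr(V_p\rho_0)=\tr(\sigma\G(V_p))$. Apply Lemma \ref{L3}, together with Lemma \ref{L4} for small $\varepsilon$ if $p=r+1$. Writing $m(t)=m_p(\rho_t)$, we obtain
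\[
m(T)+\int_0^Tm(t)\,dt\le C_0(m(0)+T),
\]
where $C_0$ is independent of $f$. The same estimate started at time $t\le T$ gives $m(T)\le C_0(m(t)+T)$. Averaging over $t\in[0,T]$ yields
\[
m(T)\le C_0^2m(0)/T+C_0^2+C_0T .
\]
So $m(t+2C_0^2)\le\frac12m(t)+C$ for all $t$, and iteration gives (\ref{main}).

For general $f$ and $\rho_0$, use the perturbations $f_\epsilon$ of Lemma \ref{L1} and the normalized states $\Pi_d\rho_0\Pi_d$. The LMI does not involve $\delta$, so (\ref{main}) holds for these approximations with common constants. Since $p\ge2$, the compactness argument above produces a solution for $f$. It satisfies (\ref{main}) by lower semicontinuity.

For uniqueness, let $\Delta_t$ be the difference of two solutions. Then, almost everywhere,
\begin{align*}
\frac d{dt}\nhs\Delta^2&=2\sum_k\big(\tr(L_k^*\Delta L_k\Delta)-\nhs{L_k\Delta}^2\big)\\
&\le\sum_k\big(\nhs{L_k^*\Delta}^2-\nhs{L_k\Delta}^2\big)=\sum_k[L_k,L_k^*]\,\nhs\Delta^2 .
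\end{align*}
Thus $\Delta_0=0$ implies $\Delta_t=0$. The cost bound follows from (\ref{main}) and $W\le w\Lambda^{2p}$.
\end{proof}

We record a standard consequence. The averages $\bar\rho_T=T^{-1}\int_0^T\rho_t\,dt$ satisfy $m_p(\bar\rho_T)\le K+O(1/T)$ and $\G_*(\bar\rho_T)\to0$. By (\ref{CS}), every sequence $T\to\infty$ has a subsequence along which $\bar\rho_T$ converges to a stationary state with $m_p\le K$. The convergence is in $\ntr{\Lambda^s\cdot\Lambda^s}$ for each $s<p$.

The idea behind Theorem \ref{T2} is that $f_R$ produces jumps of size $R$, at a rate of order $R^{-2r}$ times a coherence time. This picture is familiar from incoherent tunneling \cite{IN}. The proof makes it rigorous through the characteristic function.

\begin{proof}[Proof of Theorem \ref{T2}]
The map $\rho\mapsto\tr(\rho\,\Phi(\tilde q))$ is lower semicontinuous. By the remark above, it is enough to show that $\tr(\rho^R\Phi(\tilde q))\to\infty$ for arbitrary stationary states $\rho^R$ of $f_R$ with finite $m_2$. Write $q=\lambda^Tx$ and $\epsilon=\eta R^{-r}$. For real vectors $\xi$, put
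\[
\chi(\xi)=\tr(\rho^Re^{\imath\xi^Tx}),\quad\theta(\xi)=\tfrac12\lambda^T\Theta\xi,\quad\xi_t=e^{tF^T}\xi,\quad Q_t(\xi)=\tfrac12\int_0^t\xi_s^T\Gamma\xi_s\,ds .
\]
Stationarity and the Weyl relations give
\[
(F^T\xi)^T\nabla\chi(\xi)-\tfrac12\xi^T\Gamma\xi\,\chi(\xi)+\epsilon\sin(R\theta(\xi))\big[\chi(\xi-R\lambda)-\chi(\xi+R\lambda)\big]=0 .
\]
The matrix $F$ is Hurwitz by (\ref{LMI}). Integrating along $\xi_t$, and writing $\chi_0=e^{-Q_\infty}$ for the nominal Gaussian characteristic function, we get
\begin{equation}\label{duh}
\chi(\xi)=\chi_0(\xi)+\epsilon\int_0^\infty e^{-Q_t(\xi)}\sin(R\theta(\xi_t))\big[\chi(\xi_t-R\lambda)-\chi(\xi_t+R\lambda)\big]dt .
\end{equation}
For $|\xi|=O(R)$, the sine is bounded by $\min(1,CR^2e^{-ct})$, whose integral is $O(\log R)$. Since $|\chi|\le1$,
\begin{equation}\label{crude}
\chi(\xi)-\chi_0(\xi)=O(\epsilon\log R)\qquad\text{for }|\xi|=O(R).
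\end{equation}
Let $j=2$ in case (a) and $j=1$ in case (b). We claim that, for some $c_0>0$,
\begin{equation}\label{coh}
R^j\epsilon^{-1}\big[\chi(v/R+R\lambda)-\chi(v/R-R\lambda)\big]\to c_0\sin\theta(v),
\end{equation}
with the left side uniformly bounded for $v$ in bounded sets. To prove this, take $\xi=R\lambda+v/R$ in (\ref{duh}).

In case (a), $c_1=\frac12\lambda^T\Gamma\lambda>0$, so $Q_t(\xi)\ge cR^2\min(t,1)$ for large $R$. Hence $\chi_0(\xi)$ and the integral over $t\ge1$ are exponentially small. In the remaining integral, substitute $t=s/R^2$. The integrand is bounded by $2e^{-cs}$. For fixed $s$, we have $Q_t(\xi)\to c_1s$ and $R\theta(\xi_t)\to\theta(v)+c_2s$, where $c_2=\theta(F^T\lambda)$. Also $\xi_t-R\lambda\to0$, so the bracket tends to $1$ by (\ref{crude}). Thus
\[
R^2\epsilon^{-1}\chi(R\lambda+v/R)\to\int_0^\infty e^{-c_1s}\sin(\theta(v)+c_2s)\,ds=\frac{c_1\sin\theta(v)+c_2\cos\theta(v)}{c_1^2+c_2^2}.
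\]
Since $\chi(-\xi)=\overline{\chi(\xi)}$, this proves (\ref{coh}) with $c_0=2c_1/(c_1^2+c_2^2)$.

In case (b),
\[
F=\operatorname{diag}(F_0,F_0),\qquad F_0=\begin{bmatrix}0&1\\-1&-1/2\end{bmatrix},\qquad\Gamma=-\tfrac12(F+F^T),\qquad\lambda=(\sqrt2,0,0,0)^T .
\]
This $F$ is Hurwitz, so (\ref{LMI}) is feasible for large $\gamma$. We have $\chi_0(\xi)=e^{-|\xi|^2/4}$, $\Gamma\lambda=0$ and $\theta(\lambda_t)=0$. The sine in (\ref{duh}) is therefore $\sin\theta(v_t)$, which decays exponentially. By (\ref{crude}), replacing $\chi$ by $\chi_0$ in the bracket causes an error $O(\epsilon^2\log R)=o(\epsilon/R)$. Since $|\lambda_t|$ decreases strictly and $F^T\lambda\ne0$, we have $|\lambda_t\pm\lambda|\ge c\min(t,1)$. So the range $t\ge1$ is again negligible, and after substituting $t=s/R$ the rest is dominated by $Ce^{-cs^2}$. For fixed $s$, we have $Q_t(\xi)\to0$ and $\xi_t-R\lambda\to sF^T\lambda$. Hence
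\[
R\epsilon^{-1}\chi(R\lambda+v/R)\to\sin\theta(v)\int_0^\infty\chi_0(sF^T\lambda)\,ds ,
\]
which again proves (\ref{coh}).

Now put $k=2r+j$ and take $\xi=v/R$ in (\ref{duh}). By (\ref{coh}) and dominated convergence,
\begin{equation}\label{jump}
R^k(\chi-\chi_0)(v/R)\to\tfrac12c_0\eta^2\int_0^\infty\big(\cos2\theta(v_t)-1\big)dt .
\end{equation}
Choose $v$ so that $\tilde q=v^Tx$, and let $h(s)=(1-\cos s)^{r+2}$. This is an even trigonometric polynomial with $h(0)=0$. The nominal Gaussian expectation of $h(\tilde q/R)$ is $O(R^{-2r-4})$. Applying (\ref{jump}) to integer multiples of $v$ therefore gives
\[
R^k\tr\big(\rho^Rh(\tilde q/R)\big)\to c_3=\tfrac12c_0\eta^2\int_0^\infty h(2\theta(v_t))\,dt .
\]
Here $c_3>0$, because $\theta(v_t)$ is continuous, is nonzero at $t=0$, and tends to zero. Finally, $h(s)\le C\min(|s|^k,s^{2r+4})$. So for every large $s_0$ and all $s$,
\[
R^kh(s/R)\le Cs_0^{2r+4}R^{-2}+C\Phi(s)\sup_{|s'|>s_0}\frac{|s'|^k}{\Phi(s')} .
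\]
It follows that $\liminf_R\tr(\rho^R\Phi(\tilde q))\ge c\inf_{|s|>s_0}\Phi(s)/|s|^k$. Letting $s_0\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Using Lemma \ref{L1}, enlarge $K$ so that $\|f\phi\|\le K\|\phi\|_2$ and $|\langle\phi,\G_*(\Delta)\phi\rangle|\le K\ntr\Delta\|\phi\|_2^2$ on $\mathcal W_r$. Let $\mathcal Z$ be the set of pairs $(f,\rho)$ in which $f\in\mathcal U$, $\langle\Omega,f\Omega\rangle=0$, and $\rho$ is a stationary state for $f$ with $m_p(\rho)\le K$. Each such $\rho$ is an admissible initial state. Together with the remark after the proof of Theorem \ref{T1}, this gives
\[
\mathcal C^*=\sup_{\mathcal Z}\tr(\rho W).
\]

(a) Take as coordinates the real and imaginary parts of the entries of the Hermitian matrices of $f$ and $\rho$ in the number basis. On $\mathcal Z$, each coordinate $t_i$ satisfies a known bound $b_i^2-t_i^2\ge0$. Put $\rho^{(d)}=\Pi_d\rho\Pi_d$ and $e_{d,s}=2Kd^{(s-p)/2}$. In addition to the coordinate bounds, impose the following conditions, for all integers $d\ge1$ and all finite combinations $\phi$ of number states with coefficients in $\mathbb Q+\imath\mathbb Q$:
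\begin{gather*}
\langle\Omega,f\Omega\rangle=0,\qquad\langle\phi,[v,f]\phi\rangle=0,\qquad\|\Pi_df\phi\|^2\le K^2\|\phi\|_2^2,\\
\|\Pi_dg\phi\|^2\le\langle\phi,Y\phi\rangle,\qquad\|\Pi_d(\partial^jf)\phi\|^2\le\nu^2\|\phi\|^2\quad(2\le j\le r),\\
\langle\phi,\rho\phi\rangle\ge0,\qquad m_p(\rho^{(d)})\le K,\qquad|\tr\rho^{(d)}-1|\le e_{d,0},\\
|\langle\phi,\G_*(\rho^{(d)})\phi\rangle|\le Ke_{d,0}\|\phi\|_2^2 .
\end{gather*}
Here $v$ runs over a basis of the linear forms commuting with $z,z^*$, and $Y$ runs over $\gamma^{-2}zz^*+\delta$ and the $Y_i$. These conditions form a countable list $h_1\ge0,h_2\ge0,\dots$, in which each $h_i$ is a real polynomial of degree at most two in finitely many coordinates.

By (\ref{CS}), the conditions hold on $\mathcal Z$. Conversely, suppose that they hold, and let $d\to\infty$. The vectors $\phi$ are dense in $\mathcal S$, so the first two lines define an element of $\mathcal U$. The third line defines a state with $m_p\le K$, and the fourth makes it stationary. Thus $\mathcal Z$ is a closed subset of a product of compact intervals, and is compact. On $\mathcal Z$, the linear polynomial $J_d=\tr(\rho^{(d)}W)$ differs from $\tr(\rho W)$ by at most $we_{d,s}$. Hence $\tr(\rho W)$ is continuous there, and the supremum is attained.

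Let $\beta_k$ be the infimum of the numbers $\beta$ for which there is a polynomial identity
\begin{equation}\label{sos}
\beta-\sum_{d=1}^k\pi_d(J_d+we_{d,s})=\sigma_0+\sum_{i=1}^k\sigma_ih_i,\qquad\pi_d\ge0,\quad\sum_{d=1}^k\pi_d=1 .
\end{equation}
Here the $\pi_d$ are scalars, and the $\sigma_i$ are sums of squares of degree at most $2k$ in the first $k$ coordinates. We set $\beta_k=\infty$ if there is no such identity. In terms of the Gram matrices of the $\sigma_i$, this is a finite LMI problem. Clearly $\beta_{k+1}\le\beta_k$, and evaluating (\ref{sos}) on $\mathcal Z$ gives $\beta_k\ge\mathcal C^*$.

Given $\varepsilon>0$, choose $d$ with $we_{d,s}<\varepsilon$. Then $J_d<\mathcal C^*+\varepsilon$ on $\mathcal Z$. By compactness, this strict inequality already follows from finitely many of the conditions, including the bounds on all the coordinates involved. Putinar's theorem \cite{Put} states that a polynomial which is strictly positive on such a set has the form $\sigma_0+\sum\sigma_ih_i$ with sums of squares $\sigma_i$. (The coordinate bounds supply its Archimedean hypothesis.) Applying this to $\mathcal C^*+\varepsilon-J_d$ gives $\beta_k\le\mathcal C^*+2\varepsilon$ for large $k$.

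(b) Let $V=x^TP_1x$. Since $x^T(\imath S_1)x=\frac12\tr(S_1\Theta)$, Lemma \ref{L2} and (\ref{slack}) show that $\G(V)+W$ is at most the stated bound. For $(f,\rho)\in\mathcal Z$, test $\G_*(\rho)=0$ against $\Pi_dV\Pi_d$. As $m_2(\rho)<\infty$, we may let $d\to\infty$, which gives $\tr(\rho\,\G(V))=0$. The bound follows.
\end{proof}

\section{Illustrative Example}

We return to the Josephson junction in a resonant cavity studied in \cite{P}. Up to a constant, the matrix printed there defines the nominal Hamiltonian
\[
H_0=a_1^*a_1+\tfrac12a_2^*a_2-\tfrac14(a_1a_2+a_1^*a_2^*).
\]
The remaining data are $L=(4a_1,4a_2)^T$, $z=a_2/\sqrt2$ and $W=4zz^*-\sin^2q$, where $q=z+z^*$. The uncertainty set is
\[
\mathcal U=\{f:\ g^*g\le\sin^2q,\ \ \|\partial^2f\|\le1\}.
\]
It contains the junction energy $-\cos q$. Since $\sin^2q\le4zz^*$, it lies in $\mathcal W_2$ with $\gamma=\frac12$, $\delta=0$ and $\nu=1$.

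For this system, $F+F^T\le-15.5I$ and $ZZ^T\le\frac14I$, so $P=I$ solves (\ref{LMI}). Also $\Gamma=8I$, so $z$ is directly damped. Theorem \ref{T1} with $p=3$ therefore bounds every sextic cost, such as $(zz^*)^3$ or $(a^\dagger a)^3$, uniformly over $\mathcal U$ and over initial states with a finite sixth moment.

On the other hand, $|\sin Rq|\le R|\sin q|$ for positive integers $R$. Hence the harmonics $f_R=-R^{-2}\cos Rq$ all belong to $\mathcal U$. By Theorem \ref{T2}, the cost
\[
\tilde q^{\,6}\log(2+|\tilde q|),\qquad\tilde q=\imath(z^*-z),
\]
has no finite guaranteed bound on $\mathcal U$. The critical exponent for this uncertainty set is thus exactly six.

Finally, we consider the original cost $W$ and follow the proof of Theorem \ref{T3}(b) with $V=\alpha\,a^\dagger a$, $\alpha>0$. We have
\[
\G(a^\dagger a)=-16a^\dagger a-\tfrac\imath2(a_1a_2-a_1^*a_2^*)+\imath(zg-g^*z^*).
\]
The middle term is at most $16a_1^*a_1+\frac1{64}a_2a_2^*$. Also $\imath\alpha(zg-g^*z^*)\le\alpha^2zz^*+g^*g$ and $W+g^*g\le4zz^*$. Using $a_2a_2^*=2zz^*$, we obtain
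\[
\G(V)+W\le16\alpha+\Big(\alpha^2-\big(32-\tfrac1{32}\big)\alpha+4\Big)zz^* .
\]
The coefficient of $zz^*$ is negative at $\alpha=0.126$. Therefore $\lim_k\beta_k=\mathcal C^*\le2.016$, compared with the bound $6.0965$ reported in \cite{P}.

\end{document}
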